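# Minimax Rates for Asynchronous Negotiation in Team Search on Large Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to absolute constants, how well a team can allocate search effort before a deadline when messages are delayed and each agent's convex feasible set is private. Suppose that $p\ge2$ agents cover a common map, that individual effort and mean total effort are bounded by constants, and that a common delay leaves time for $T\ge2$ round trips. The smallest worst-case excess probability of missing the target is then of order $\min\{1,\ \ln p/(T\ln T),\ p/T^2\}$. The lower bound holds for every randomised protocol that sends $b$ bits per agent, on maps with at least $Cp^3T^5\ln(pTb)$ cells. The upper bound is attained with polynomially many bits by an algorithm in which no agent waits. It assumes a common clock and exact local optimisation, and it charges each cell only for its own coupling and delay. For non-convex trajectory selection with arbitrary sensor footprints and $p\ge CT^2$, the best approximation ratio in the same model is $1-1/e-\Theta(\min\{1,\ln p/(T\ln T)\})$.**

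## I. Introduction

This paper studies how quickly a team can agree on a good decision when its members are coupled through a common objective and their messages are delayed. Mathews, Durrant-Whyte and Prokopenko [1] proposed an asynchronous gradient method whose steps shrink with a delay-weighted sum of the cross derivatives of the objective. They applied it to the search for a lost target [2], where vehicles are coupled when they can observe the same ground. Their condition ensures convergence, but it does not say how much negotiation time the coupling really costs. For the non-convex trajectory problem it guarantees only stationarity.

To compare existing methods, consider $p$ agents allocating search effort with time for $T$ round trips. Euclidean methods, including the partially asynchronous ones of [1], [3], [4], take steps that shrink with $p$. Nesterov's acceleration [5] gives error $O(p/T^2)$. The objective is also smooth relative to a shifted entropy, so the Bregman methods of [6], [7] give error $O(\ln p/T)$. These last two approaches advance at the pace of the slowest link. Non-accelerated rates governed by local delays are known for consensus problems [8].

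Lower bounds are of two types. The first restricts the algorithm, either to linear operations on derivatives [9] or to oracle calls [10], [11]. In particular, [10] rules out acceleration of Bregman methods for a worst-case kernel. These bounds do not cover agents that know their own problems completely and may encode anything in a message.

The second type allows arbitrary messages of bounded length. Following [12], [13], Assadi [14] showed that a constant-factor allocation of $m$ items needs $\Omega(\log m/\log\log m)$ rounds of polynomial communication. His bidders hold private families of item sets, so this is the closest earlier lower bound for search. It does not grow as the required accuracy improves. In that setting the ratio $1-1/e$ cannot be exceeded with polynomial communication [15]. Delayed multi-robot coordination has also been studied recently under bandit feedback [16].

The paper makes three contributions:

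1. An asynchronous algorithm, using a common clock and exact local optimisation, in which a cell with $\Delta$ possible observers and $T$ round trips contributes an error of order $\min\{\ln\Delta/(T\ln T),\Delta/T^2\}$ per unit of weighted effort.
2. A matching lower bound for all bit-limited protocols, on sufficiently large maps and when the observers of each cell are separated by equal delays. Coupling thus costs at most a logarithmic factor, but no protocol improves on order $1/T$ until $T$ is comparable to the number of observers.
3. The corresponding tight rate of approach to $1-1/e$ for trajectory selection with arbitrary footprints, when $p\ge CT^2$.

Several ingredients are borrowed. The algorithm combines an accelerated Bregman scheme [17], averaging over different time scales as in gradient sliding [18], and interleaving to absorb delay [19]. Large multiplicative steps were used in distributed covering in [20]. The lower bound hides one sub-problem among many decoys, as in [13], [14]. The new elements are a separate gradient rule for crowded cells, and a reduction of the communication problem to a single-cell game with one-step delayed sharing of information, a pattern introduced in [21].

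Section II gives the algorithm and its rate, and Section III proves the lower bound. Section IV applies both to trajectory selection, and Section V concludes.

## II. Decentralised Decision Making

A team of $p$ agents works on a finite map $\mathcal X$, whose cells have weights $P_\xi>0$ summing to one. Cell $\xi$ has a publicly known set of $\Delta_\xi\ge2$ *observers*. Agent $i$ chooses an effort vector $\mathbf v_i=(v_{i\xi})_{\xi\in\mathcal X}$, and the *load* of a cell is $V_\xi=\sum_iv_{i\xi}$.

*Assumption 1 (Decisions):* The feasible set $\mathcal V_i\subseteq[0,1]^{\mathcal X}$ is non-empty, compact, convex and known only to agent $i$. Its elements vanish on the cells that $i$ does not observe.

The team minimises
$$J(\mathbf v)=\sum_{\xi}P_\xi\,\ell(V_\xi),\tag{1}$$
and the minimum is denoted by $J^*$.

*Assumption 2 (Objective Function):* The function $\ell$ is twice continuously differentiable on $[0,\infty)$, with $0\le\ell''(u)\le4(1+u)^{-3}$.

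The main example is $\ell(u)=e^{-u}$, for which (1) is the probability of missing the target [2]. The posterior variance $\ell(u)=1/(1+u)$ also qualifies. Assumption 2 implies
$$\ell''\le4,\qquad\int_0^\infty\ell''(u)\,du\le2,\qquad\int_0^\infty u\,\ell''(u)\,du\le2.\tag{2}$$
The cross derivative between any two observers of a cell is $P_\xi\ell''(V_\xi)$. The Hessian block of that cell therefore has norm $\Delta_\xi P_\xi\ell''(V_\xi)$, so $\Delta_\xi$ measures its total coupling.

### A. Distributed Asynchronous Optimisation

*Assumption 3 (Timing):* The agents share a clock and must decide at time $D$. Messages between observers of $\xi$ arrive within time $B_\xi>0$, and
$$T_\xi=\lfloor D/(2B_\xi)\rfloor\ge2.$$
Local optimisation is exact and takes no time.

At each time $t$, agent $i$ holds a proposal $\mathbf x_i(t)\in\mathcal V_i$. Its final decision is the average
$$\mathbf v_i=\int_0^D\mathbf x_i(t)\,d\mu(t),\qquad d\mu(t)=2t\,dt/D^2,\tag{3}$$
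which is feasible by convexity.

Each cell has its own timetable. The subscript $\xi$ is omitted when one cell is considered. Divide $[0,D)$ into $2T$ equal slots $I_1,\dots,I_{2T}$, and set
$$a_k=\mu(I_k)=\frac{2k-1}{4T^2},\qquad A_k=\frac{k(k+1)}{8T^2},\qquad\theta_k=\frac{a_k}{A_k}.$$
Then $A_{-1}=A_0=0$ and
$$A_k=A_{k-2}+a_k,\quad A_{2T-1}+A_{2T}=1,\quad a_k\le\frac1T,\quad a_k\theta_k\le\frac2{T^2}.\tag{4}$$
Define the slot averages, their total and a running average by
$$x_i^k=\frac1{a_k}\int_{I_k}x_{i\xi}(t)\,d\mu,\qquad X^k=\sum_ix_i^k,\qquad Y^k=(1-\theta_k)Y^{k-2}+\theta_kX^k.\tag{5}$$
All three are zero for $k\le0$. Odd and even slots form separate sequences, so one advances while the messages of the other are in transit.

### B. Local Decision Refinement

For $\beta>0$ and $u,c\ge0$ let
$$d_\beta(u,c)=(u+\beta)\ln\frac{u+\beta}{c+\beta}-u+c=\int_c^u\frac{u-s}{s+\beta}\,ds.$$
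This divergence is non-negative and convex in each argument. Define the rate function
$$\Phi(\Delta,T)=\min\Big\{\frac{\ln\Delta}{T\ln T},\ \frac{\Delta}{T^2}\Big\}.\tag{6}$$
For each cell take $H=T$ if the second term attains the minimum, and $H=\sqrt{2T}$ otherwise. In both cases $H^2\ge2T$. Put
$$\beta=\frac H\Delta,\qquad\kappa=\frac{2}{T\ln\big(1+T/(12H)\big)}.\tag{7}$$
The proposal of agent $i$ is
$$\mathbf x_i(t)=\arg\min_{\mathbf x\in\mathcal V_i}\sum_\xi P_\xi\Big[g^k\,x_\xi+\frac{\kappa}{a_k}\,d_\beta\big(x_\xi,x_i^{k-2}\big)\Big].\tag{8}$$
The sum runs over the cells that $i$ observes. In each term, $k$ is the current slot of that cell and all parameters are those of that cell. The slope $g^k$ is defined next.

### C. Communication

At the end of slot $k$, each observer rounds $x_i^k$ up to a multiple of $1/(\Delta T^2)$ and sends it to the other observers. A slot lasts at least $B_\xi$, so the message arrives by the start of slot $k+2$.

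Let $\hat X^k$ and $\hat Y^k$ be computed by (5) from the rounded values. They exceed $X^k$ and $Y^k$ by amounts in $[0,T^{-2}]$. The slope is
$$g^k=\begin{cases}\ell'\big((1-\theta_k)\hat Y^{k-2}+\theta_k\hat X^{k-2}\big)&\text{if }\hat X^{k-2}\le2H,\\[2pt]\ell'\big(\hat X^{k-2}\big)&\text{otherwise.}\end{cases}\tag{9}$$
The first line is the gradient of an accelerated method. The second applies to a *crowded* cell. For search it makes the cell almost worthless for one slot, without waiting for the running average to react.

An agent solves (8) only when one of its cells starts a slot, and it never waits for another agent. Its transmissions are described by at most $\sum_\xi2T_\xi\lceil\log_2(\Delta_\xi T_\xi^2+1)\rceil$ bits.

### D. Convergence Results

*Theorem 1 (Convergence):* Under Assumptions 1–3, for every feasible team decision $\mathbf z$ with loads $Z_\xi$, the decision (3) satisfies
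$$J(\mathbf v)-J(\mathbf z)\le140\sum_\xi P_\xi\,Z_\xi\,\Phi(\Delta_\xi,T_\xi).\tag{10}$$

The proof rests on an inequality for one cell and one slot.

*Lemma 1 (Progress):* For $1\le k\le2T$ and $Z\ge0$,
$$A_k\ell(Y^k)-A_{k-2}\ell(Y^{k-2})-a_k\ell(Z)\le a_kg^k(X^k-Z)+\kappa\,d_H(X^k,X^{k-2})+\frac{4a_kZ}{T^2}.$$

*Proof:* Write $a=a_k$, $X=X^{k-2}$, $U=X^k$ and
$$h(u)=A_k\,\ell\big((1-\theta_k)Y^{k-2}+\theta_ku\big)-A_{k-2}\,\ell(Y^{k-2}).$$
The function $h$ is convex, and $h\le a\ell$ by convexity of $\ell$. Let $g$ be the selected line of (9) evaluated without rounding. Then $0\le g^k-g\le4/T^2$, so $g(U-Z)\le g^k(U-Z)+4Z/T^2$. It suffices to show
$$h(U)\le a\ell(Z)+ag(U-Z)+\kappa\,d_H(U,X).\tag{11}$$

Suppose first that the cell is not crowded. Then $X\le2H$ and $h'(X)=ag$. For $u\ge0$, (2), (4) and concavity of the logarithm give
$$|h'(u)-h'(X)|\le\frac2T\min\Big\{1,\frac{4|u-X|}T\Big\}\le\kappa\ln\Big(1+\frac{|u-X|}{3H}\Big)\le\kappa\Big|\ln\frac{u+H}{X+H}\Big|.$$
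Integrating between $X$ and $U$ yields $h(U)\le h(X)+ag(U-X)+\kappa d_H(U,X)$. Since $h(X)+ag(Z-X)\le h(Z)\le a\ell(Z)$, (11) follows.

Now suppose that the cell is crowded. Then $X\ge H$ and $g=\ell'(X)$. Consider
$$E=\ell(U)-\ell(X)-g(U-X)=\int_X^U(U-u)\,\ell''(u)\,du.$$
If $U\ge X/2$, every $u$ in the range of integration is at least $H/2$, and
$$(u+H)\,\ell''(u)\le\frac{12u}{(1+u)^3}\le\frac3u\le\frac6H.$$
Hence $E\le(6/H)\,d_H(U,X)$. If $U<X/2$, then $E\le2$ by (2), while
$$d_H(U,X)\ge\frac{(X-U)^2}{2(X+H)}\ge\frac H{16}.$$
In both cases $E\le(32/H)\,d_H(U,X)$. Also $\kappa\ge24H/T^2\ge48a/H$, so $aE\le\kappa d_H(U,X)$. Combining this with $h(U)\le a\ell(U)$ and $\ell(X)+g(Z-X)\le\ell(Z)$ gives (11). ∎

*Proof of Theorem 1:* The divergence satisfies
$$(z-x)\ln\frac{x+\beta}{c+\beta}=d_\beta(z,c)-d_\beta(z,x)-d_\beta(x,c).$$
Writing $x=x_{i\xi}(t)$ and $z=z_{i\xi}$, first-order optimality in (8) therefore gives
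$$\sum_\xi P_\xi\Big[g^k(x-z)+\frac\kappa{a_k}\Big(d_\beta(x,x_i^{k-2})+d_\beta(z,x)-d_\beta(z,x_i^{k-2})\Big)\Big]\le0.$$
Integrate against $\mu$, and split the term of each cell into that cell's slots. Because $d_\beta$ is convex in each argument, Jensen's inequality allows $x$ to be replaced by its slot average $x_i^k$. The last two divergences then telescope along the odd and the even slots, leaving
$$\sum_\xi P_\xi\sum_k\Big[a_kg^k(x_i^k-z_{i\xi})+\kappa\,d_\beta(x_i^k,x_i^{k-2})\Big]\le2\sum_\xi P_\xi\,\kappa\,d_\beta(z_{i\xi},0).\tag{12}$$

Sum (12) over the agents. The log-sum inequality, applied to the $\Delta$ observers of a cell, gives
$$\sum_id_\beta(x_i^k,x_i^{k-2})\ge d_H(X^k,X^{k-2}).$$
For $z\le1$ one also has $d_\beta(z,0)\le z\ln(1+\Delta/H)$.

Now apply Lemma 1. Its left side sums over $k$ to
$$A_{2T}\ell(Y^{2T})+A_{2T-1}\ell(Y^{2T-1})-\ell(Z).$$
This is at least $\ell(V)-\ell(Z)$, because $V=A_{2T}Y^{2T}+A_{2T-1}Y^{2T-1}$. Hence
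$$J(\mathbf v)-J(\mathbf z)\le\sum_\xi P_\xi Z_\xi\Big[\frac{4\ln(1+\Delta/H)}{T\ln(1+T/(12H))}+\frac4{T^2}\Big].$$

If $H=T$, the first term in brackets is at most $50\Delta/T^2$. If $H=\sqrt{2T}$, then $\ln(1+\Delta/H)\le\ln\Delta$ and
$$\ln\big(1+T/(12H)\big)\ge\ln(1+\sqrt T/17)\ge(\ln T)/34,$$
so that term is at most $136\ln\Delta/(T\ln T)$. Finally $T^{-2}\le\Phi(\Delta,T)$, which gives (10). ∎

### E. Communication and Convergence Rate

A slow link affects (10) only through the cells shared by its two ends. Agents with no common cell never communicate.

The bound also suggests how to divide bandwidth. Suppose that transmission is fast, loads are comparable, and one exchange for cell $\xi$ costs $c_\xi$. Ignoring logarithms and rounding, minimising (10) for a fixed $\sum_\xi c_\xi T_\xi$ gives
$$T_\xi\propto(P_\xi/c_\xi)^{1/2}\quad\text{when }T_\xi\ll\Delta_\xi,\qquad T_\xi\propto(P_\xi\Delta_\xi/c_\xi)^{1/3}\quad\text{when }T_\xi\gg\Delta_\xi.$$
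Since cross derivatives scale with $P_\xi$, the first rule has the square-root form proposed in [1]. This is a reading of the upper bound, and no optimality among bandwidth policies is claimed.

## III. Limits of Negotiation

A *protocol* is any rule for sending messages and selecting feasible decisions at time $D$. Agents have unlimited computation, a common clock and shared randomness. They know everything except the other agents' feasible sets. A protocol *uses $b$ bits*, with $b\ge1$, if for each value of the random coins the complete record of each agent's transmissions takes at most $2^b$ values. The record includes addressees and sending times.

*Assumption 4 (Regions):* The map is divided into regions $\alpha$. Region $\alpha$ has $m_\alpha$ equally weighted cells, total weight $P_\alpha$ and a common set of $\Delta_\alpha\ge2$ observers. Links have fixed positive delays, and every path between two distinct observers of $\alpha$ has total delay at least $B_\alpha$. Moreover $T_\alpha=\lfloor D/(2B_\alpha)\rfloor\ge2$.

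The observer sets of different regions may overlap. An instance is *normalised* if every feasible team decision has mean load at most 2 in every region.

*Theorem 2 (Lower Bound):* There are absolute constants $c,C>0$ with the following property. Let $\ell(u)=e^{-u}$, let Assumption 4 hold, and suppose that
$$m_\alpha\ge C\Delta_\alpha^3T_\alpha^5\ln(\Delta_\alpha T_\alpha b)\quad\text{for every }\alpha.\tag{13}$$
Then every protocol using $b$ bits has a normalised instance, satisfying Assumption 1, on which
$$\mathbb E\,J(\mathbf v)-J^*\ge c\sum_\alpha P_\alpha\min\{1,\Phi(\Delta_\alpha,T_\alpha)\}.\tag{14}$$

Sections III-A to III-C treat one region with $\Delta$ observers and $m$ cells. There, communication takes place in $R-1$ simultaneous rounds of $b$-bit broadcasts, where $R=2T+2$. Section III-D returns to continuous time.

### A. A Single-Cell Game

In the following game one observer owns the cell, and information about its identity arrives in $R$ stages. The agents' beliefs that they are the owner sum to one on average. At the informative stages, however, the sum is usually too small and occasionally much too large.

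Fix positive integers $n,r,s$ with
$$r\le R,\qquad n\ge2r,\qquad sn^r\le\Delta.\tag{15}$$
Divide the stages $1,\dots,R$ into $\lceil R/r\rceil$ consecutive blocks of length at most $r$, and choose one block uniformly. Starting from $S_0=\{1,\dots,sn^r\}$, generate sets $S_1\supseteq\dots\supseteq S_R$ as follows.

- Stage $k$ is *live* if it lies in the chosen block and no alarm has occurred before it.
- At a live stage, an *alarm* occurs with probability $1/(n+1)$, and then $S_k=S_{k-1}$. Otherwise $S_k$ is a uniform subset of $S_{k-1}$ of size $|S_{k-1}|/n$.
- At every other stage $S_k=S_{k-1}$.

The owner $O$ is uniform on $S_R$. At stage $k$, the information of agent $i$ is
$$G_{ik}=\big(\text{the block},\ S_1,\dots,S_{k-1},\ \mathbf 1\{i\in S_k\}\big).$$
Let $G_{i,R+1}$ be the whole outcome, including $O$. Information is shared with a delay of one stage:
$$G_{i,k+1}\text{ determines }G_{jk}\text{ for all }i,j.\tag{16}$$

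Put $q_{ik}=\Pr(O=i\mid G_{ik})$. Let $\mathcal A$ be the event that an alarm occurs, and define
$$\lambda=\min\Big\{1,\frac n{32R}\Big\},\qquad\sigma=\lambda\mathbf 1_{\mathcal A},\qquad\gamma=\frac{\lambda r}{32R}.\tag{17}$$
The random affine function $\psi(u)=(1-\sigma)(2+\sigma-u)$ satisfies
$$\psi(u)\le(1-\sigma)\,e^{1+\sigma-u}\le e^{1-u}.\tag{18}$$

*Lemma 2 (Disagreement):* All $q_{ik}$ with $k\le R$ are at most $1/s$. For any fixed $k_1,\dots,k_\Delta\in\{1,\dots,R\}$,
$$\mathbb E\,\psi\Big(\sum_iq_{ik_i}\Big)\ge1+\gamma.$$

*Proof:* Given the block and $S_1,\dots,S_{k-1}$, the owner is uniform on $S_{k-1}$, and it is known whether stage $k$ is live. If it is not, $q_{ik}=\mathbf 1\{i\in S_k\}/|S_k|$. If it is, each member of $S_{k-1}$ remains with probability $2/(n+1)$, so
$$q_{ik}=\frac{(n+1)\,\mathbf 1\{i\in S_k\}}{2|S_{k-1}|}.$$
Since $|S_k|\ge s$ always, and $|S_{k-1}|\ge sn$ at a live stage, $q_{ik}\le1/s$.

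Let $Q_k=\sum_iq_{ik}$, which has mean one. On $\mathcal A^c$, it equals $(n+1)/(2n)\le3/4$ if $k$ is in the chosen block, and it equals one otherwise. The block contains $k$ with probability at least $r/(2R)$. Given the block, $\mathcal A$ has probability at most $r/n\le1/2$. Thus
$$\mathbb E[(Q_k-1)\mathbf 1_{\mathcal A}]=\mathbb E[(1-Q_k)\mathbf 1_{\mathcal A^c}]\ge\frac r{16R}.$$
Expanding $\psi$ gives
$$\mathbb E\,\psi(Q_k)=1+\lambda\,\mathbb E[(Q_k-1)\mathbf 1_{\mathcal A}]-\lambda^2\Pr(\mathcal A)\ge1+\frac{\lambda r}{16R}-\frac{\lambda^2r}n\ge1+\gamma.$$
By symmetry, $\mathbb E[(1-\sigma)q_{ik}]=\mathbb E[(1-\sigma)Q_k]/|S_0|$ for $i\in S_0$, while $q_{ik}=0$ for $i\notin S_0$. The expectation in the lemma is therefore the average of $\mathbb E\,\psi(Q_{k_i})$ over $i\in S_0$. ∎

### B. Hiding the Team Plan

Play the game independently in each of the $m$ cells, and let $\mathbf G_{ik}$ collect the $m$ values of $G_{ik}$. By (16), the sequence $\mathbf G_{i1},\dots,\mathbf G_{i,R+1}$ is a Markov chain.

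Agent $i$ receives a labelled complete $N$-ary tree with levels $1,\dots,R+1$. One root-to-leaf address, the *planted path*, is chosen uniformly and independently of the games, and is common to all trees. Its nodes carry the true labels $\mathbf G_{ik}$. Every other node receives a label drawn independently from the transition law of agent $i$'s chain, given the label of its parent.

Each leaf label names an owner for every cell. The *plan* of a leaf is the vector in $\{0,1\}^m$ that marks the cells it assigns to $i$. The plans of the planted leaves have total load exactly one in every cell.

The true labels follow the same transition law as the others. Each tree, taken alone, is therefore independent of the planted path, and the subtrees below a node are independent and identically distributed given its label.

*Lemma 3 (Round Elimination):* After $R-1$ rounds of $b$-bit broadcasts, a given agent can name its planted leaf with probability at most $R\Delta\sqrt{b/N}$.

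*Proof:* In *problem $k$*, each agent $j$ receives only the subtree $\mathcal T_j^k$ rooted at its planted node of level $k$. In problem $R$ with no communication, the success probability is at most $1/N$. It suffices to convert a protocol for problem $k$ into one for problem $k+1$ with one round fewer, losing at most $\Delta\sqrt{b/N}$ in success probability.

Fix the coins so that the success probability does not decrease. Let $M_j$ be the first message of agent $j$, and let $\iota$ be the index of the planted child of the root. Given $\mathbf G_{jk}$, the subtrees $U_1,\dots,U_N$ below agent $j$'s root are independent. Moreover, $\iota$ is independent of that agent's input. With mutual information in nats,
$$I\big(M_j;\mathcal T_j^{k+1},\iota\mid\mathbf G_{jk}\big)=\frac1N\sum_{\nu=1}^NI(M_j;U_\nu\mid\mathbf G_{jk})\le\frac{b\ln2}N.\tag{19}$$
Note that $\mathcal T_j^{k+1}$ determines $\mathbf G_{jk}$. By Pinsker's and Jensen's inequalities, the law of $M_j$ given $(\mathcal T_j^{k+1},\iota)$ is within expected total variation $\sqrt{b/N}$ of its law given $\mathbf G_{jk}$.

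In problem $k+1$, every agent knows all the $\mathbf G_{jk}$, by (16). The agents proceed as follows.

1. Using shared randomness, they draw a uniform $\iota$ and independently draw each $M_j$ from its law given $\mathbf G_{jk}$.
2. Agent $j$ places its input at position $\iota$ below a root labelled $\mathbf G_{jk}$. It privately draws the sibling subtrees from their law given its input, $\iota$ and $M_j$. If this conditioning event has probability zero, it draws them arbitrarily.
3. They run the remaining rounds of the original protocol.

Now consider the true problem $k$, conditioned on all the $\mathcal T_j^{k+1}$ and on the planted path. The siblings belonging to different agents are independent. Hence so are the messages, and the law of $M_j$ depends only on $(\mathcal T_j^{k+1},\iota)$. Given the messages as well, the siblings have exactly the law used in step 2.

The true and simulated experiments thus differ only in the law of the first messages. Their total variation distance is at most $\Delta\sqrt{b/N}$. Naming the planted leaf in the simulation also names it in problem $k+1$. ∎

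### C. Hard Instances

*Lemma 4 (Instances):* Suppose that (15) holds and $m\ge C\Delta^3T^5\ln(\Delta Tb)$. There is a distribution of private finite sets $\mathcal W_i\subseteq\{0,1\}^m$ with the following properties.

(a) Every selection $\mathbf w_i\in\mathcal W_i$ has mean load at most 2, and some selection has load one in every cell.

(b) Every protocol with $R-1$ rounds of $b$-bit broadcasts and outputs $\mathbf v_i\in\operatorname{conv}\mathcal W_i$ satisfies
$$\mathbb E\,\frac1m\sum_\xi e^{-V_\xi}\ge\frac{1+\gamma/2}{e}.$$

(c) If $s\ge8/\gamma$, every such protocol with outputs in $\mathcal W_i$ leaves an expected fraction at least $1/e+\gamma/6$ of the cells with load zero.

*Proof:* Take $N=\lceil256R^2\Delta^6b/\gamma^2\rceil$, and let $\mathcal W_i$ be the set of plans in the tree of agent $i$.

Fix the planted path and one leaf address for each agent. Write $\mathbf w_i$ for the resulting plans and $W_\xi$ for their loads. The transition laws factor over cells, so the true game together with the entries $(w_{i\xi})_i$ is independent and identically distributed across cells. Each $W_\xi$ has mean $\sum_i\Pr(O=i)=1$.

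Suppose that none of these leaves is planted. Let $k_i\le R$ be the last level at which the path to agent $i$'s leaf agrees with the planted path. Given the true game in a cell, the entries $w_{i\xi}$ are independent Bernoulli variables with means $q_{ik_i}$. Let $\psi_\xi$ be the function $\psi$ of the true game in cell $\xi$. Since it is affine, Lemma 2 shows that
$$\Psi(\mathbf w)=\frac1m\sum_\xi\psi_\xi(W_\xi)$$
has mean at least $1+\gamma$.

Let $\Theta(\mathbf w)$ be the fraction of cells with load zero. Using $0\le e^{-q}-(1-q)\le q^2/2$, then (18) and Lemma 2,
$$\mathbb E\,\Theta=\mathbb E\prod_i(1-q_{ik_i})\ge\mathbb E\,e^{-\sum_iq_{ik_i}}-\frac12\,\mathbb E\sum_iq_{ik_i}^2\ge\frac{1+\gamma}e-\frac1{2s}.$$

Call the outcome *good* if every tuple of leaves has mean load at most 2, and every tuple containing no planted leaf satisfies
$$\Psi\ge1+\frac{15\gamma}{16},\qquad\Theta\ge\frac{1+\gamma}e-\frac1{2s}-\frac\gamma{16}.\tag{20}$$
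There are $N^{R\Delta}$ tuples, and the summands of each of the three averages lie in an interval of length $2\Delta$. By Hoeffding's inequality, the outcome fails to be good with probability at most
$$3N^{R\Delta}\exp\big(-m\gamma^2/(512\Delta^2)\big).$$
As $\gamma\ge1/(512R^2)$ and $R\le3T$, this is at most $1/2$ when $C$ is large enough. The required distribution is obtained by conditioning on a good outcome, and (a) holds.

For (b), let each agent write its output as a mixture of its leaves and sample one leaf. Apply Lemma 3 to the unconditioned distribution. Some sampled leaf is planted with probability at most $R\Delta^2\sqrt{b/N}\le\gamma/(16\Delta)$. After conditioning, this probability is at most $\gamma/(8\Delta)$. Since $\Psi$ is affine and always at least $-\Delta$, (18) and (20) give
$$e\,\mathbb E\,\frac1m\sum_\xi e^{-V_\xi}\ge\mathbb E\,\Psi(\mathbf w)\ge1+\frac{15\gamma}{16}-(\Delta+2)\frac\gamma{8\Delta}\ge1+\frac\gamma2.$$

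For (c), the same probability is at most $\gamma/16$, and $1/(2s)\le\gamma/16$. Thus $\mathbb E\,\Theta\ge(1+\gamma)/e-3\gamma/16\ge1/e+\gamma/6$. ∎

### D. The Optimal Rate

*Proof of Theorem 2:* In each region take $s=1$ and choose $n$ and $r$ as follows.

- If $\Delta<2R$, take $r=1$ and $n=\Delta$. Then $\gamma=\Delta/(1024R^2)$.
- Otherwise take $n=2R$ and $r=\min\{R,\lfloor\ln\Delta/\ln(2R)\rfloor\}$. Then $\gamma=r/(512R)$.

Both choices satisfy (15). Since $R\le3T$ and $\ln(2R)\le4\ln T$, both give $\gamma\ge c'\min\{1,\Phi(\Delta,T)\}$ for an absolute $c'>0$.

Draw the sets of Lemma 4 independently for each region, and let $\mathcal V_i$ be the product of agent $i$'s convex hulls. By (a), the instance is normalised and $J^*\le1/e$.

Fix a region, the coins and the data of all other regions. Only the observers of this region now hold private information. Let an observer's message in round $k$ be the record of its transmissions during $[(k-1)B,kB)$. This can be encoded in $b$ bits.

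Any influence of one observer on another takes time at least $B$. An observer can therefore compute its round-$k$ message from its own input and the earlier rounds, simulating the non-observers as needed. Its output depends on other observers only up to time $D-B<(2T+1)B$.

This is a protocol with $R-1$ rounds, so Lemma 4(b) applies. Summing over the regions gives an average error of at least $\sum_\alpha P_\alpha\gamma_\alpha/(2e)$, and some instance attains this average. ∎

*Corollary 1 (Minimax Rate):* In the setting of Theorem 2, suppose also that messages between observers of each region $\alpha$ take exactly $B_\alpha$, and that $b$ is at least the bit count of Section II-C. Then the smallest worst-case expected error over normalised instances lies between $c$ and $280$ times
$$\sum_\alpha P_\alpha\min\Big\{1,\ \frac{\ln\Delta_\alpha}{T_\alpha\ln T_\alpha},\ \frac{\Delta_\alpha}{T_\alpha^2}\Big\}.$$

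*Proof:* The lower bound is Theorem 2. For the upper bound, omit the regions with $\Phi>1$ from the objective, at a cost of at most $P_\alpha$ each. Apply Theorem 1 to the projections of the feasible sets on the remaining regions, and extend each decision to a feasible one. ∎

The two requirements on $b$ are compatible for large regions of comparable size. The algorithm needs a number of bits linear in the number of cells, whereas (13) allows exponentially many.

For one sufficiently large region shared by all $p$ agents, and $\varepsilon$ below an absolute constant, the time needed to guarantee error $\varepsilon$ is therefore of order
$$B\,\min\Big\{\frac{\ln p}{\varepsilon\ln(\varepsilon^{-1}\ln p)},\ \sqrt{\frac p\varepsilon}\Big\}.$$

## IV. Multi-Vehicle Search

### A. System Description

Consider one planning step of the search problem in [1], on a finite grid. A stationary target lies in cell $\xi$ with probability $P_\xi$. Each admissible control sequence of vehicle $i$ has a *footprint* $\mathbf w_i\in[0,1]^{\mathcal X}$, where $w_{i\xi}$ is the probability that it detects a target in $\xi$ during the planning horizon.

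The set $\mathcal W_i$ of footprints is private, non-empty and compact, but need not be convex. Footprints vanish on cells that the vehicle does not observe. With conditionally independent sensors, the team detects the target with probability
$$F(\mathbf w)=\sum_\xi P_\xi F_\xi(\mathbf w),\qquad F_\xi(\mathbf w)=1-\prod_i(1-w_{i\xi}).$$
Let $\mathbf w^*$ be a global maximiser.

### B. Trajectory Selection

Let $\mathcal V_i$ consist of the non-negative vectors that are dominated by a point of $\operatorname{conv}\mathcal W_i$. The vehicles run the algorithm of Section II with $\ell(u)=e^{-u}$. Each vehicle then independently draws one trajectory from a distribution whose mean footprint dominates $\mathbf v_i$, a standard rounding step.

*Theorem 3 (Global Guarantee):*

(i) Under Assumption 3, the selected trajectories satisfy
$$\mathbb E\,F(\mathbf w)\ge\sum_\xi P_\xi F_\xi(\mathbf w^*)\Big(1-\frac1e-140\,\Phi(\Delta_\xi,T_\xi)\Big).$$

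(ii) There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 4 and (13) hold with one region observed by all $p$ vehicles, and that $p\ge CT^2$. Then every protocol using $b$ bits has an instance with $F(\mathbf w^*)=1$ and
$$\mathbb E\,F(\mathbf w)\le1-\frac1e-c\min\Big\{1,\frac{\ln p}{T\ln T}\Big\}.$$

*Proof:* (i) Independence gives
$$\mathbb E\,F(\mathbf w)\ge1-\sum_\xi P_\xi\prod_i(1-v_{i\xi})\ge1-J(\mathbf v).$$
Define $z_{i\xi}=w^*_{i\xi}\prod_{j<i}(1-w^*_{j\xi})$. This decision is feasible, and its load is $Z_\xi=F_\xi(\mathbf w^*)\le1$. By concavity, $1-e^{-Z_\xi}\ge(1-1/e)Z_\xi$. Theorem 1 gives the claim.

(ii) Take $n=2R$, $s=4096R$ and
$$r=\min\{R,\lfloor\ln(p/s)/\ln(2R)\rfloor\}.$$
For large $C$ one has $p\ge s^2$, and hence $p/s\ge\max\{\sqrt p,2R\}$. Thus $r\ge1$ and (15) holds. Moreover $\gamma=r/(512R)$, so $s\ge8/\gamma$ and $\gamma\ge c'\min\{1,\ln p/(T\ln T)\}$. Reduce the protocol to rounds as in the proof of Theorem 2, and apply Lemma 4(a) and (c). ∎

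When all delays equal $B$ and $b$ suffices for the algorithm, the two parts match. Under the conditions of (ii), the best approximation ratio falls short of $1-1/e$ by an amount of order $\min\{1,\ln p/(T\ln T)\}$.

## V. Conclusion

For normalised convex search problems on large maps, with equal delays among the observers of each region, the relation between coupling, delay and accuracy has been determined up to absolute constants. A region with $\Delta$ observers and time for $T$ round trips contributes its prior probability times $\min\{1,\ln\Delta/(T\ln T),\Delta/T^2\}$. An asynchronous algorithm attains this rate in all regions at once, and no protocol within the bit limit (13) improves on its order. The same methods give a global guarantee for trajectory selection, which is tight for large teams.

The results count communication time only, and the local problem (8) can be as hard as optimal planning for one vehicle. The lower bounds use arbitrary footprints, so particular vehicle dynamics or coarse maps may permit faster negotiation. The optimal rate also remains undetermined when the delays among the observers of a single cell differ widely.
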